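# Exact Learning Exponents for Gaussian Support Vector Machines in the Presence of Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider support vector machines with hinge loss and Gaussian kernel (L1-SVM's) for distributions on the unit ball of $\mathbb R^d$ with geometric noise exponent $0<\alpha<\infty$ and Tsybakov noise exponent $0\le q\le\infty$. Tsybakov's condition is imposed only outside the set where the labels are fair coin flips, so this set of *pure noise* may have any probability. The variance bound behind the known fast rates for SVM's then fails.

We show that the L1-SVM without offset still attains the minimax exponent $\frac{\alpha(q+1)}{\alpha(q+2)+q+1}$ up to logarithmic factors, and that its width can be selected without knowing $\alpha$ and $q$. For the L1-SVM with offset we determine the best worst-case exponent over all deterministic widths and all deterministic, at most polynomially small regularization parameters. It is $\frac{\alpha}{2\alpha+1}$ if $\alpha\le\frac12$, and $\min\{\frac12,\frac{2\alpha(q+1)}{2\alpha(q+2)+3q+2}\}$ otherwise. In this sense the offset costs a power of the sample size whenever $q>0$, although it costs nothing in the exponent when pure noise is absent. The lower bounds assume that the constant in the noise conditions is not too small.

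## 1 Introduction

Fast rates for support vector machines are usually derived from a variance bound: a function with small excess risk has an excess loss of small variance. This fails if the label is a fair coin flip on a region of positive probability. Predictions in such a region have no effect on the classification risk, but they have a large effect on the empirical objective. The SVM fits the noise there, and one has to understand whether this damages its predictions elsewhere. We show that the answer depends on the offset.

Let $X$ be the closed unit ball of $\mathbb R^d$, let $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$. We fix a version of $\eta(x):=P(1|x)$ on $X$ and write $X_{-1},X_0,X_1$ for the sets where $\eta<\frac12$, $\eta=\frac12$, $\eta>\frac12$. Put $f^*:=j$ on $X_j$ and $d\nu:=|2\eta-1|\,dP_X$. The excess classification risk of a function $g$ is
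$$\mathcal E_P(g):=\nu(\operatorname{sign}g\ne f^*).$$
Tsybakov's noise condition [15] is used in two forms:
$$P_X(|2\eta-1|\le t)\le Ct^q\quad\text{(strong)},\qquad P_X(0<|2\eta-1|\le t)\le Ct^q\quad\text{(weak)}.$$
For $q>0$ the strong form forces $P_X(X_0)=0$, while the weak form does not restrict $X_0$. The closest earlier results are the following.

- The weak form suffices for local plug-in rules and nearest neighbor rules, see Audibert and Tsybakov [1] and Kpotufe and Martinet [7]. Empirical risk minimization, on the other hand, can be slow when the risk has several minimizers [9].

- Scovel and Steinwart [10] introduced the geometric noise exponent. They stated rates up to $n^{-1}$ for L1-SVM's under the weak form, with the same exponent with and without offset. Their variance bound is not valid if $P_X(X_0)>0$, see Remark 2.5. The journal version [14] assumes the strong form.

- Under the strong form, the exponent of the Gaussian L1-SVM without offset was later improved to
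$$\gamma:=\frac{\alpha(q+1)}{\alpha(q+2)+q+1},$$
and validation was shown to attain it adaptively, see [12], [11, Ch. 8] and Hamm and Steinwart [6]. The analysis of Blanchard, Bousquet and Massart [2] assumes that $\eta$ is bounded away from $\frac12$.

- Cabannes and Vigogna [4] obtain exponential rates for SVM's under structural assumptions of a different kind. The computational consequences of dropping the offset are studied in [13].

To our knowledge it has remained open which rates L1-SVM's achieve under the assumptions of [10]. We settle this for Gaussian kernels and $\alpha<\infty$. Without offset the exponent is $\gamma$, which is minimax optimal. With offset, and with deterministic parameters whose regularization is at most polynomially small, the best worst-case exponent is
$$\tilde\gamma:=\begin{cases}\dfrac{\alpha}{2\alpha+1}&\text{if }\alpha\le\frac12,\\[2mm]\dfrac{2\alpha(q+1)}{2\alpha(q+2)+3q+2}&\text{if }\frac12\le\alpha\le\frac{3q+2}{2q},\\[2mm]\dfrac12&\text{if }\alpha\ge\frac{3q+2}{2q}.\end{cases}$$
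For $q=\infty$ and large $\alpha$, one machine therefore learns at almost the rate $n^{-1}$, while the other does not get beyond the exponent $\frac12$.

Both upper bounds come from an inclusion–exclusion formula for the optimal value of the SVM problem. It lets us cancel what the SVM gains by fitting pure noise, without estimating that gain. The formula requires a fixed offset, and so we bound separately what can be gained by moving the offset. The lower bound shows that this second gain is real. Fitting pure noise produces steep functions, and a few informative samples nearby make one direction of slope more expensive than the other. Many such places then push the offset in the same direction. A large offset, in turn, bends the decision function far away from the noise.

Section 2 contains the results, and Section 3 proves the inclusion–exclusion formula. Section 4 treats the SVM without offset. Sections 5 and 6 give the upper and the lower bound with offset. Section 7 deals with the choice of the width.

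## 2 Definitions and Results

**Definition 2.1** For $x\in X_{\pm1}$ let $\tau_x$ be the distance from $x$ to $X\setminus X_{\pm1}$, which is $\infty$ if that set is empty. For $x\in X_0$ let $\tau_x:=0$. Given $0<\alpha<\infty$, $0\le q\le\infty$ and $C_*\ge2$, let $\mathcal P$ be the class of all $P$ such that for all $t>0$
$$P_X(0<|2\eta-1|<t)\le(C_*t)^q,\tag{1}$$
$$\int_X\exp(-\tau_x^2/t)\,d\nu(x)\le C_*t^{\alpha d/2}.\tag{2}$$
For $q=\infty$, (1) means that $|2\eta-1|\ge1/C_*$ almost surely outside $X_0$.

These are the conditions of [10, Defs. 2.1 and 2.10]. Let $\kappa:=\frac{q+2}{q+1}\in[1,2]$, with $\kappa=1$ for $q=\infty$. Then
$$\gamma=\frac1{\kappa+1/\alpha},\qquad\text{and}\qquad\tilde\gamma=\min\Big\{\frac12,\frac{2\alpha}{4+\kappa(2\alpha-1)}\Big\}\quad\text{for }\alpha\ge\tfrac12 .$$
Hence $\frac{\alpha}{2\alpha+1}\le\tilde\gamma\le\gamma$, and $\tilde\gamma=\gamma$ if and only if $q=0$.

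Let $H$ be the reproducing kernel Hilbert space of $k(x,x'):=\exp(-\sigma^2|x-x'|^2)$ on $\mathbb R^d$, with norm $\|\cdot\|$. For the hinge loss $l(y,t):=\max\{0,1-yt\}$ and $\lambda>0$ put
$$J(f,b):=\lambda\|f\|^2+\frac1n\sum_{i=1}^nl(y_i,f(x_i)+b).$$
The *L1-SVM without offset* returns the minimizer $f_T$ of $J(\cdot,0)$. The *L1-SVM with offset* returns $\tilde f_T+\tilde b_T$, where $(\tilde f_T,\tilde b_T)$ is any measurably chosen minimizer of $J$ on $H\times\mathbb R$.

We write $L:=\log n$ and $V:=\sigma^d$. Constants may depend on $\alpha,q,d,C_*$ and other fixed exponents, but never on $P,n,\lambda,\sigma$. The sample size is assumed to exceed such a constant. Both $a\lesssim a'$ and $a=\tilde O(a')$ mean $a\le CL^Ca'$ for a constant $C$. *With high probability* means with probability $1-O(n^{-2})$. Finally, $C_0$ is a sufficiently large constant depending only on $\alpha$ and $d$.

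**Theorem 2.2** *Let $\lambda:=1/n$ and $\sigma:=n^{\gamma/(\alpha d)}$. For every $P\in\mathcal P$ we have with high probability*
$$\mathcal E_P(f_T)\lesssim n^{-\gamma}.$$
*The same bound holds simultaneously for all $f\in H$ with $J(f,0)\le J(f_T,0)+n^{-\gamma}$. Conversely, if $C_*\ge C_0$, the worst-case expected excess risk over $\mathcal P$ of every classifier is at least $cn^{-\gamma}$ for a constant $c>0$.*

**Theorem 2.3** *(i) Let $\sigma^d:=n^{1/(2\alpha+1)}$ if $\alpha\le\frac12$ and $\sigma^d:=n^{1-\kappa\tilde\gamma}$ otherwise. Let $\lambda:=n^{-\tilde\gamma}\sigma^{-d}$, so that $\lambda\ge1/n$. For every $P\in\mathcal P$ we have with high probability*
$$\mathcal E_P(\tilde f_T+\tilde b_T)\lesssim n^{-\tilde\gamma}.$$
*(ii) Let $C_*\ge C_0$, $A\ge1$ and $\theta>\tilde\gamma$. Then for all large $n$*
$$\inf_{\sigma>0,\ \lambda\ge n^{-A}}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E_P(\tilde f_T+\tilde b_T)\ \ge\ n^{-\theta}.$$

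The usual analysis of hold-out validation also rests on a variance bound. We therefore use a different selection rule, which is described in Section 7.

**Theorem 2.4** *There is a rule, not depending on $\alpha,q,C_*$, that uses $n$ further samples to select one of the L1-SVM's without offset with $\lambda=1/n$ and $\sigma=2^j$, $1\le2^{jd}\le n$. For every $P\in\mathcal P$ the selected function has excess risk $\tilde O(n^{-\gamma})$ with high probability.*

**Remark 2.5** Condition (1) gives no useful variance bound. Take the constant kernel $1$, and let $\eta=1$ on a set of probability $p$ and $\eta=\frac12$ elsewhere, so that $q=\infty$. For $\lambda\le p/2$ the regularized population solution is the constant $1$, with approximation error $\lambda$. The excess loss of the constant $-1$ is $2y$, which has mean $2p$ and second moment $4$. For small $p$ this contradicts [10, Prop. 6.6]. The proof given there uses one hinge risk minimizer for two functions, although the minimizer in [10, Lem. 6.5] depends on the function. For $p=n^{-1/2}$ the SVM in this example follows the majority label and has expected excess risk of order $n^{-1/2}$.

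**Remark 2.6** For $q=\infty$ and $\alpha\le\frac32$, the exponent stated in [10, Thm. 2.16] equals $\tilde\gamma$, so it is exact for the SVM with offset. For $\alpha>\frac{3q+4}{2q}$ it exceeds $\frac12$, and Theorem 2.3 shows that it cannot hold uniformly over $\mathcal P$ with offset.

**Remark 2.7** Theorem 2.3 (ii) is a worst-case statement, in which the bad distribution depends on $n$, $\lambda$ and $\sigma$. It does not cover data-dependent parameters or superpolynomially small $\lambda$. The loss it describes is caused by pure noise: if $P_X(X_0)=0$, the SVM with offset also attains the exponent $\gamma$, see Remark 4.4.

## 3 The optimal value of the SVM problem

This section is deterministic. For weights $\omega\in[0,1/n]^n$ define
$$J_\omega(f,b):=\lambda\|f\|^2+\sum_i\omega_i\,l(y_i,f(x_i)+b),\qquad F_\omega(b):=\min_{f\in H}J_\omega(f,b),$$
and let $f_\omega$ minimize $J_\omega(\cdot,0)$. An index set $I$ as a subscript stands for the weights $\mathbf 1_I/n$, and we omit the subscript for the full sample. Since $J_\omega(0,0)\le1$, we have $\|f_\omega\|^2\le1/\lambda$. The same bound holds for minimizers over $H\times\mathbb R$.

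We recall the optimality conditions. If $f$ minimizes $J_\omega(\cdot,b)$ and $g:=f+b$, then $f=\sum_ic_ik(x_i,\cdot)$ with
$$2\lambda c_i=\omega_i\beta_iy_i,\qquad\beta_i\in[0,1],\qquad\beta_i=\begin{cases}1&\text{if }y_ig(x_i)<1,\\0&\text{if }y_ig(x_i)>1.\end{cases}\tag{3}$$
In particular $\sum_i|c_i|\le1/(2\lambda)$. We put
$$m(f):=\sum_ic_i=\pi^{-d/2}V\int_{\mathbb R^d}f(x)\,dx.$$
If $b$ is optimal as well, then $m(f)=0$. For any $g'=f'+b'$, expanding $\|f'\|^2$ around $f$ gives
$$J_\omega(f',b')-J_\omega(f,b)=\lambda\|f'-f\|^2-2\lambda(b'-b)m(f)+\sum_iD_i,\tag{4}$$
where
$$D_i:=\omega_i\big(l(y_i,g'(x_i))-l(y_i,g(x_i))\big)+2\lambda c_i\big(g'(x_i)-g(x_i)\big).$$
By (3) and convexity, $D_i\ge0$. Thus $-2\lambda m(f)$ is a subgradient of $F_\omega$ at $b$, and so $m(f)$ is nonincreasing in $b$.

Next let $u:=f_\omega-f_{\omega'}=\sum_id_ik(x_i,\cdot)$, where $d_i$ is the difference of the coefficients. By (3),
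$$d_i\,u(x_i)\le0\qquad\text{whenever }\omega_i=\omega_i'.\tag{5}$$
Since $\|u\|^2=\sum_id_iu(x_i)$ and $\|u\|_\infty\le\|u\|$, this gives the familiar stability bound (cf. [3])
$$\|f_I-f_{I'}\|\le\frac{|I\setminus I'|}{2\lambda n},\qquad I'\subset I.\tag{6}$$

We need a second consequence of (5). Its proof conjugates the kernel with an exponential weight, an idea that goes back to Combes and Thomas [5].

**Lemma 3.1** *Let $u=\sum_id_ik(x_i,\cdot)$, $x\in\mathbb R^d$ and $R\ge1$. If $d_iu(x_i)\le0$ whenever $\sigma|x_i-x|<R$, then*
$$|u(x)|\le3\exp(-R^{2/3}/2)\sum_i|d_i|.$$

**Proof:** We may assume $\sigma=1$, $x=0$ and $\sum|d_i|=1$. Put $a:=R^{-1/3}$ and choose unit vectors $e_j$ with $x_j\in\mathbb Re_j$. Let $\vartheta$ take the values $\pm ae_j$ with probabilities $|d_j|/2$, and define
$$W(z):=\mathbb Ee^{\langle\vartheta,z\rangle}=\sum_j|d_j|\cosh(a\langle z,e_j\rangle)\ge1.$$
If $|z|\ge R$ and $t:=|\langle z,e_j\rangle|$, then $|z-x_j|^2\ge|z|^2-t^2\ge a(|z|-t)$. Hence $k(z,x_j)\le2e^{-aR}\cosh(at)$, and therefore $|u(z)|\le2e^{-aR}W(z)$. Together with the assumption this yields
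$$\Sigma:=\sum_i\frac{d_iu(x_i)}{W(x_i)}\le2e^{-aR}.$$

Let $\xi\sim N(0,2\,\mathrm{Id})$ be independent of $\vartheta$, and put
$$p_j:=\frac{d_je^{\langle\vartheta,x_j\rangle/2}}{W(x_j)},\qquad S:=\sum_jp_je^{\mathrm i\langle\xi,x_j\rangle}.$$
Completing the square gives $e^{-|z|^2\mp\langle\vartheta,z\rangle/2}=e^{a^2/16}\,\mathbb E_\xi e^{\mathrm i\langle\xi,z\pm\vartheta/4\rangle}$. Consequently
$$\Sigma=\mathbb E\sum_{i,j}p_ip_je^{-|x_i-x_j|^2-\langle\vartheta,x_i-x_j\rangle/2}=e^{a^2/16}\,\mathbb E\big[|S|^2\cos(\langle\xi,\vartheta\rangle/4)\big],$$
$$u(0)=\mathbb E\sum_jp_je^{-|x_j|^2+\langle\vartheta,x_j\rangle/2}=e^{a^2/16}\,\mathbb E\big[Se^{-\mathrm i\langle\xi,\vartheta\rangle/4}\big].$$
By the Cauchy–Schwarz inequality, $|S|^2\le\sum_j|d_j|e^{\langle\vartheta,x_j\rangle}W(x_j)^{-2}$. This bound does not involve $\xi$ and has expectation at most $1$. Given $\vartheta$, the event $|\langle\xi,\vartheta\rangle|>4$ has probability at most $e^{-4/a^2}$. Since $\cos t\ge\frac12-\frac32\mathbf 1_{\{|t|>1\}}$, we obtain
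$$\mathbb E|S|^2\le4e^{-aR}+3e^{-4/a^2}\le7e^{-R^{2/3}}.$$
The formula for $u(0)$ and $e^{1/16}\sqrt7<3$ finish the proof. ■

From now on let
$$R:=(10L)^{3/2},\qquad r:=R/\sigma .$$
If $\lambda\ge1/n$, then (5) and Lemma 3.1 show
$$|f_\omega(x)-f_{\omega'}(x)|\le3n^{-4}\qquad\text{if }\omega_i=\omega_i'\text{ for all }i\text{ with }|x_i-x|<r.\tag{7}$$
We can now prove the inclusion–exclusion formula. It assumes nothing about the samples in $I_1$, which may fill the gap between the other two groups.

**Proposition 3.2** *Let $\lambda\ge1/n$, and let $I_0,I_1,I_2$ partition $\{1,\dots,n\}$ such that $|x_i-x_j|\ge r$ for all $i\in I_0$, $j\in I_2$. Then*
$$\big|F(0)-F_{I_0\cup I_1}(0)-F_{I_1\cup I_2}(0)+F_{I_1}(0)\big|\le3n^{-4}.$$

**Proof:** For $s\in[0,1]$ and $t\in\{0,1\}$ give the three groups the weights $s/n$, $1/n$, $t/n$. Let $\varphi_t(s)$ and $f_{s,t}$ be the minimal value and the minimizer for $b=0$. As a minimum of affine functions, $\varphi_t$ is concave, and $\frac1n\sum_{i\in I_0}l(y_i,f_{s,t}(x_i))$ is a supergradient at $s$. These supergradients are bounded, so
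$$\varphi_t(1)-\varphi_t(0)=\int_0^1\frac1n\sum_{i\in I_0}l(y_i,f_{s,t}(x_i))\,ds.$$
By (7) the integrands for $t=0$ and $t=1$ differ by at most $3n^{-4}$. ■

## 4 Cancelling the pure noise: proof of Theorem 2.2

We first recall that functions in $H$ are locally close to polynomials. A $j$-th directional derivative of $f\in H$ is bounded by $\|f\|\sigma^j\sqrt{(2j)!/j!}\le\|f\|(2\sigma)^j\sqrt{j!}$. Hence the Taylor polynomial $p$ of $f$ at $z$ of degree $j-1$ satisfies
$$|f(x)-p(x)|\le2^{-j}\|f\|\qquad\text{for }|x-z|\le1/(4\sigma).\tag{8}$$

In this section and the next we assume that $P\in\mathcal P$, that $\varepsilon$ is a fixed negative power of $n$, and that
$$V^{-\alpha}\lesssim\varepsilon,\qquad V\le n\varepsilon^\kappa,\qquad1/n\le\lambda\le\varepsilon/V.\tag{9}$$
In particular $\sigma\ge1$ and $r\le1$. Taking $t=r^2$ in (2) gives
$$\nu(\tau_x\le r)\lesssim V^{-\alpha}\lesssim\varepsilon.\tag{10}$$
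Let $h:=\varepsilon^{\kappa-1}/C_*$, so that $V/n\le C_*\varepsilon h$. Splitting at $|2\eta-1|=h$ and using (1), we find for all measurable $\psi:X\to[0,1]$ vanishing on $X_0$
$$\int\psi\,dP_X\le\frac1h\Big(\int\psi\,d\nu+\varepsilon\Big).\tag{11}$$

We tile $\mathbb R^d$ by a grid of cubes of diameter $1/(4\sigma)$, called *cells*. There are $O(V)$ cells within distance $1$ of $X$. As in [12] we work with clipped functions $\bar g:=\max\{-1,\min\{1,g\}\}$, which satisfy $l(y,g)\ge l(y,\bar g)=1-y\bar g$. Put
$$\mathcal G:=\{\overline{f+b}:\ \|f\|^2\le2n,\ b\in\mathbb R\}.$$
The next lemma is standard, cf. [17] for its second part.

**Lemma 4.1** *(i) For $f\in H$ we have $\sum_Q\sup_Qf^2=O(\|f\|^2)$, where $Q$ runs through all cells.*

*(ii) On a union of $M$ cells, $\mathcal G$ has a $1/n$-net in the supremum norm whose cardinality has logarithm $\tilde O(M)$.*

**Proof:** (i) For any points $z_Q\in Q$, the matrix $(k(z_Q,z_{Q'}))$ has bounded row sums and thus bounded operator norm. This norm is the squared norm of the map $f\mapsto(f(z_Q))_Q\in\ell_2$.

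(ii) Because of the clipping we may assume $|b|\le\sqrt{2n}+1$. By (8), on each cell $f+b$ is within $1/(4n)$ of a polynomial of degree $O(L)$ and supremum norm $O(\sqrt n)$. These polynomials lie in a ball of a space of dimension $O(L^d)$, and the volume bound for covering numbers applies. ■

Outside $X_0$ the usual concentration argument is available.

**Lemma 4.2** *Let $S\subset X\setminus X_0$ be a fixed Borel set. With high probability all $g\in\mathcal G$ satisfy*
$$\Big|\frac1n\sum_{x_i\in S}y_i(f^*-g)(x_i)-\int_S|f^*-g|\,d\nu\Big|\le\frac12\int_S|f^*-g|\,d\nu+\tilde O(\varepsilon).$$

**Proof:** The variable $\zeta:=y(f^*-g)(x)\mathbf 1_S(x)$ is bounded by $2$ and has mean $\int_S|f^*-g|\,d\nu$. By (11), $\mathbb E\zeta^2\le(2\mathbb E\zeta+4\varepsilon)/h$. Bernstein's inequality and Lemma 4.1 (ii) bound the deviation, uniformly in $g$, by
$$\tilde O\Big(\sqrt{V\,\mathbb E\zeta^2/n}+V/n\Big)=\tilde O\Big(\sqrt{\varepsilon(\mathbb E\zeta+\varepsilon)}\Big)\le\tfrac12\mathbb E\zeta+\tilde O(\varepsilon).\qquad■$$

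We now split the sample into
$$I_0:=\{i:x_i\in X_0\},\qquad I_1:=\{i:x_i\notin X_0,\ \tau_{x_i}\le r\},\qquad I_2:=\{i:\tau_{x_i}>r\},$$
and write $I:=I_0\cup I_1$. The following proposition serves both machines.

**Proposition 4.3** *Assume (9). With high probability every pair $(f,b)$ with $J(f,b)\le F(0)+\varepsilon$ satisfies*
$$\mathcal E_P(f+b)\le2\big(F_I(0)-F_I(b)\big)+\tilde O(\varepsilon).$$

**Proof:** Following [10], we smooth the Bayes decision function. Let $s:=\pm1$ on the open $r/2$-neighborhood in $\mathbb R^d$ of $\{x\in X_{\pm1}:\tau_x>r\}$, and $s:=0$ elsewhere. The two neighborhoods are disjoint. The function $f_0:=\pi^{-d/2}V\int k(\cdot,z)s(z)\,dz$ satisfies $|f_0|\le1$ and
$$\|f_0\|^2=\pi^{-d/2}V\int f_0(z)s(z)\,dz=O(V).$$
A Gaussian tail bound gives $|f_0-f^*|\le1/n$ on $\{\tau_x>r\}$. By (10), $\int|f_0-f^*|\,d\nu\lesssim\varepsilon$.

Let $E_j:=\frac1n\sum_{i\in I_j}l(y_i,f^*(x_i))$. We apply Lemma 4.2 to the two regions that define $I_1$ and $I_2$. Using it for $f_0$ and for $\bar f_{I_1}$ gives
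$$F_{I_1\cup I_2}(0)\le E_1+E_2+\tilde O(\varepsilon),\qquad F_{I_1}(0)\ge E_1-\tilde O(\varepsilon).$$
The samples in $I_0$ and $I_2$ are more than $r$ apart. Proposition 3.2 therefore yields
$$F(0)\le F_I(0)+E_2+\tilde O(\varepsilon).$$
On the other hand, $\lambda\|f\|^2\le2$ shows $g:=\overline{f+b}\in\mathcal G$, and so
$$J(f,b)\ge F_I(b)+\frac1n\sum_{i\in I_2}l(y_i,g(x_i))\ge F_I(b)+E_2+\frac12\int_{\tau_x>r}|f^*-g|\,d\nu-\tilde O(\varepsilon).$$
Since $\mathcal E_P(f+b)\le\nu(\tau_x\le r)+\int_{\tau_x>r}|f^*-g|\,d\nu$, the assertion follows. ■

All our lower bounds use marginal distributions with finitely many atoms. For these we extend $\eta$ to $X$ by its value at a nearest atom. At an atom $z$, the distance $\tau_z$ is then at least half the distance to the nearest atom with a different value of $f^*$. Since $e^{-t}=O(t^{-\alpha d/2})$, condition (2) holds for $C_*\ge C_0$ as soon as
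$$\int\tau_x^{-\alpha d}\,d\nu(x)\le C(\alpha,d).\tag{12}$$
We call an atom *positive* if $\eta=1$ there and *negative* if $\eta=0$. We write $e$ for the first unit vector.

**Proof of Theorem 2.2:** The parameters satisfy (9) with $\varepsilon:=n^{-\gamma}$. The upper bound is Proposition 4.3 for $b=0$.

The converse is the usual hypercube argument, cf. [1]. Put $M:=\lceil\varepsilon^{-1/\alpha}\rceil$, $p:=\varepsilon^{2-\kappa}$ and $h_0:=\varepsilon^{\kappa-1}/2$. Place $M$ atoms of mass $p/M$ in $\frac12X$, with separation of order $M^{-1/d}$, and let $2\eta-1=\pm h_0$ on them with arbitrary signs. The remaining mass goes to a positive atom at $e$. Then (1) and (12) hold. Changing one sign changes the law of $T$ by a Kullback–Leibler divergence of at most $4nph_0^2/M\le1$. Assouad's lemma [16, Ch. 2] gives a lower bound of order $ph_0=\varepsilon/2$. ■

**Remark 4.4** If $P_X(X_0)=0$, then $I=I_1$ almost surely. Lemma 4.2 and (10) give $F_I(0)\le J_I(0,0)\le E_1+\tilde O(\varepsilon)$ and $\min_bF_I(b)\ge E_1-\tilde O(\varepsilon)$. Proposition 4.3 then yields the exponent $\gamma$ for the SVM with offset.

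## 5 Bounding the gain from the offset: proof of Theorem 2.3 (i)

In view of Proposition 4.3 we have to estimate
$$\Gamma:=F_I(0)-\min_bF_I(b).$$

**Proposition 5.1** *Assume (9), $\varepsilon\ge n^{-1/2}$ and $V^{-2\alpha}\le\lambda n\varepsilon^3$. Then $\Gamma\lesssim\varepsilon$ with high probability.*

We keep these assumptions for the rest of the section and generate the labels as follows. Given $x_i$, the index $i$ is *marked* with probability $|2\eta(x_i)-1|$. A marked index receives the label $f^*(x_i)$, and an unmarked one receives a fair random sign. Let $I'$ be the set of unmarked indices in $I$, and put $B:=V^{-\alpha}+1/n$. The number $|I\setminus I'|$ is binomial with mean $n\nu(\tau_x\le r)$. Hence with high probability
$$|I\setminus I'|\lesssim nB,\qquad\text{where}\quad B\lesssim\varepsilon\quad\text{and}\quad B^2\lesssim\lambda n\varepsilon^3.\tag{13}$$
We condition on the $x_i$ and on the marks, and assume (13). The labels in $I'$ are then independent fair signs.

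The first lemma says that the contributions of these signs to the slope of $F_I$ at $0$ largely cancel.

**Lemma 5.2** *With high probability, $|m(f_I)|\lesssim\|f_I\|+B/\lambda$.*

**Proof:** For each of the $O(V)$ cells $Q$ within distance $r$ of $X$, let $I_Q:=\{i\in I:\operatorname{dist}(x_i,Q)<r\}$ and
$$m_Q:=\pi^{-d/2}V\int_Qf_I\,dx,\qquad Z_Q:=\pi^{-d/2}V\int_Qf_{I_Q\cap I'}\,dx.$$
A Gaussian tail bound shows $|m(f_I)-\sum_Qm_Q|\le n^{-3}$. By (7) and (6) we have on $Q$
$$|f_I-f_{I_Q\cap I'}|\le3n^{-4}+\frac{|I_Q\setminus I'|}{2\lambda n}.$$
Each index lies in $O(R^d)$ of the sets $I_Q$. Since $B/\lambda\ge1/n$, it follows that $\sum_Q|m_Q-Z_Q|\lesssim B/\lambda$.

The variable $Z_Q$ is an odd function of the labels in $I_Q\cap I'$. Divide the cells into $O(R^d)$ classes such that the sets $I_Q$ within a class are disjoint. Within a class the $Z_Q$ are then independent and symmetric. Hoeffding's inequality, applied in each class conditionally on the absolute values, gives with high probability
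$$\Big|\sum_QZ_Q\Big|\lesssim\Big(\sum_QZ_Q^2\Big)^{1/2}\le\Big(\sum_Qm_Q^2\Big)^{1/2}+\sum_Q|m_Q-Z_Q|.$$
By Lemma 4.1 (i) the first term on the right is $O(\|f_I\|)$. ■

The second lemma bounds the correlation of a function with the labels.

**Lemma 5.3** *With high probability the following holds for all $g\in\mathcal G$, all $M\ge0$, and all unions $U$ of $M$ cells meeting $X$:*
$$\frac1n\sum_{i\in I}y_ig(x_i)\le\frac1n\sum_{i\in I,\ x_i\notin U,\ y_i=1}\big(1-g(x_i)\big)+\tilde O\big(\varepsilon+\sqrt{M/n}\big).$$
*The same is true with all labels reversed.*

**Proof:** By (13) we may replace $I$ by $I'$. Put $\phi_i:=1-g(x_i)\in[0,2]$. Let $S_+$ and $S_-$ be the sums of $\phi_i$ over the $i\in I'$ with $x_i\notin U$ and with $y_i=1$ and $y_i=-1$, respectively. Then
$$\sum_{i\in I'}y_ig(x_i)=\sum_{i\in I'}y_i-\sum_{i\in I',\,x_i\in U}y_i\phi_i+(S_--S_+).$$
We use Hoeffding's inequality, Lemma 4.1 (ii), and a union bound over $M$ and the $e^{O(ML)}$ choices of $U$. The first sum is $\tilde O(\sqrt n)=\tilde O(n\varepsilon)$ in absolute value, and the second is $\tilde O(\sqrt{Mn})$. Since $\phi_i^2\le2\phi_i$, we also get
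$$|S_--S_+|\le\tilde O\big(\sqrt{V(S_-+S_+)}+V\big)\le\tfrac13(S_-+S_+)+\tilde O(V).$$
This implies $S_--S_+\le S_++\tilde O(V)$, and $V\le n\varepsilon$. All these deviation bounds are invariant under reversing the labels. ■

**Proof of Proposition 5.1:** Let $(\hat f,b)$ minimize $J_I$, and write $\hat g:=\hat f+b$ and $f:=f_I$. After reversing the labels if necessary, we may assume $b\ge0$. Applying (4) at $(f,0)$ gives
$$\Gamma\le2\lambda b\,m(f).\tag{14}$$
Next we apply (4) at $(\hat f,b)$, where $m(\hat f)=0$. If $y_i=1$ and $\hat g(x_i)>1$, the $i$-th coefficient of $\hat f$ vanishes, and so $D_i=l(1,f(x_i))/n$. Therefore
$$\Gamma\ge\lambda\|\hat f-f\|^2+\frac1n\sum_{i\in I,\ y_i=1,\ \hat g(x_i)>1}\big(1-\bar f(x_i)\big).\tag{15}$$

If $b\le20$, let $U$ be the union of all cells meeting $X$. If $b>20$, keep only those cells on which $\sup|\hat f-f|\ge b/2$. Let $M$ be the number of cells in $U$. We have
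$$\lambda b^2M\lesssim\Gamma+\varepsilon.\tag{16}$$
In the first case this follows from $\lambda V\le\varepsilon$, and in the second from (15) and Lemma 4.1 (i).

Let $np$ be the number of $i\in I$ with $x_i\notin U$, $y_i=1$ and $\hat g(x_i)\le1$. Such indices exist only if $b>20$. They satisfy $f(x_i)\le1-b/2<-9$, so clipping $f$ lowers their loss by at least $8$. Put $s:=\varepsilon+\sqrt{M/n}$. From $J_I(f,0)\le J_I(0,0)$, Lemma 5.3 and (15) we obtain
$$\lambda\|f\|^2+8p\le\frac1n\sum_{i\in I}y_i\bar f(x_i)\le\Gamma+2p+\tilde O(s).$$
Applying Lemma 5.3 to the clipped version of $\hat g$ gives
$$\Gamma\le J_I(0,0)-J_I(\hat f,b)\le\frac1n\sum_{i\in I}y_i\bar{\hat g}(x_i)\le2p+\tilde O(s).$$
Together these inequalities show $\lambda\|f\|^2+4p\lesssim s$, and hence also $\Gamma\lesssim s$.

We are done if $M\le n\varepsilon^2$ or $\Gamma\le\varepsilon$. Otherwise $M>1$ and $s\le2\sqrt{M/n}$. Then (14), (16) and Lemma 5.2 yield
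$$\Gamma^2\le4\lambda b^2\cdot\lambda\,m(f)^2\lesssim\frac\Gamma M\Big(\sqrt{M/n}+\frac{B^2}\lambda\Big).$$
By (13) we conclude $\Gamma\lesssim n^{-1/2}+B^2/(\lambda n\varepsilon^2)\lesssim\varepsilon$. ■

**Proof of Theorem 2.3 (i):** Let $\varepsilon:=n^{-\tilde\gamma}\ge n^{-1/2}$. Since $\lambda=\varepsilon/V$, it suffices to check
$$\varepsilon^{-1/\alpha}\le V\le n\varepsilon^\kappa,\qquad V^{1-2\alpha}\le n\varepsilon^4.$$
If $\alpha\le\frac12$, then $V=\varepsilon^{-1/\alpha}=n\varepsilon^2$, and all three inequalities hold. If $\alpha>\frac12$, then $V=n\varepsilon^\kappa$. The first inequality is then equivalent to $\tilde\gamma\le\gamma$, and the last to $\tilde\gamma(4+\kappa(2\alpha-1))\le2\alpha$. As $J(\tilde f_T,\tilde b_T)\le F(0)$, Propositions 4.3 and 5.1 give the assertion. ■

## 6 Lower bounds with offset: proof of Theorem 2.3 (ii)

For $q=0$ the assertion follows from Theorem 2.2, so let $q>0$. Fix $\tilde\gamma<\theta<\gamma$, with $\theta<\frac12$ if $\tilde\gamma<\frac12$, and put $\varepsilon:=n^{-\theta}$. For every $\sigma>0$ and $\lambda\ge n^{-A}$ we construct a $P\in\mathcal P$ for which the expected excess risk is at least $c\varepsilon L^{-5}$. This suffices because $\theta$ may be arbitrarily close to $\tilde\gamma$. All $o(\cdot)$ terms below are uniform in $\lambda$ and $\sigma$.

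There are four cases. The first three exclude unsuitable parameters, and pure noise appears only in the fourth.

### 6.1 Kernels that are too wide

Assume $V\le\varepsilon^{-1/\alpha}L^{-2d}$. Put $K:=2\lceil\varepsilon^{-1/(\alpha d)}\rceil$, so that $\sigma\le K/L^2$. Take a regular grid of $K^d$ atoms in a fixed cube inside $\frac12X$, alternately positive and negative in the direction $e$. Negative atoms have mass $\varepsilon K^{-d}$, and positive ones have mass $3\varepsilon K^{-d}$. The remaining mass goes to a positive atom at $e$. Conditions (1) and (12) hold.

Since $\theta<\gamma$, the expected number of samples at each atom is at least a positive power of $n$. With probability tending to $1$, all these numbers are therefore within ten percent of their means.

Let $g:=\tilde f_T+\tilde b_T$ and $\phi:=1-\bar g$. Let $S_\pm$ be the sums of $\phi$ over the positive and the negative grid atoms. From $J(\tilde f_T,\tilde b_T)\le J(0,1)$ we get $\sum_iy_i\phi(x_i)\le0$, and hence $2S_+\le S_-$.

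By (8) and $\|\tilde f_T\|^2\le n^A$, each grid line in the direction $e$ splits into $O(1+\sigma)$ intervals on which $g$ is within $1/n$ of a polynomial of degree $O(L)$. A clipped polynomial of degree $j$ has variation at most $2j$. So the absolute increments of $\phi$ between neighboring atoms of a line sum to $O((1+\sigma)L+K/n)=o(K)$. This gives $S_--S_+=o(K^d)$, and thus $S_-=o(K^d)$.

A correctly classified negative atom has $\phi\ge1$. Hence all but $o(K^d)$ negative atoms are misclassified, and the excess risk is of order $\varepsilon$.

### 6.2 Too much regularization, and kernels that are too narrow

From now on $V>\varepsilon^{-1/\alpha}L^{-2d}$. Each of the balls $B_\pm$ with center $\pm e/2$ and radius $\frac14$ contains $N:=\lfloor c_dVL^{-d}\rfloor$ points with mutual distances at least $L/\sigma$. We call these points and the origin *sites*. All atoms will lie within $1/\sigma$ of a site, and the atoms near one site form a *cluster*.

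For $b\in\mathbb R$ let $f$ minimize $J(\cdot,b)$, and write $g:=f+b$ and $m(b):=m(f)$. Recall that $m(b)$ is nonincreasing and that $m(\tilde b_T)=0$. For an atom $z$, let $n_z^\pm$ be the number of samples $(z,\pm1)$, let $\Delta_z:=n_z^+-n_z^-$, and let $c_z:=\sum_{x_i=z}c_i$. By (3),
$$-n_z^-\le2\lambda nc_z\le n_z^+,\tag{17}$$
with equality on the left if $g(z)>1$ and on the right if $g(z)<-1$. Moreover,
$$g(z)>-1\ \Rightarrow\ 2\lambda nc_z\le\Delta_z,\qquad\qquad g(z)<1\ \Rightarrow\ 2\lambda nc_z\ge\Delta_z.\tag{18}$$
Other clusters contribute at most $\lambda^{-1}e^{-(L-2)^2}$ to $g(z)$. Thus
$$g(z)=b+\sum_{z'\text{ in the cluster of }z}c_{z'}k(z,z')+o(1).\tag{19}$$
Put $N_0:=\lceil n\varepsilon^\kappa\rceil$. Both $N_0$ and $n/N_0$ grow like positive powers of $n$.

*Assume first that $M:=\min\{N,N_0\}$ satisfies $\lambda M\ge\varepsilon/L$.* Spread the mass $p:=\varepsilon/L^2$ evenly over positive atoms at $M$ sites of $B_+$. Spread the rest evenly over negative atoms at $M$ sites of $B_-$. Then $P\in\mathcal P$. With probability tending to $1$, there are at most $2np$ positive samples, and each negative atom receives at least $n/(2M)$ samples.

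For every $b$, the coefficients of the positive atoms are nonnegative and sum to at most $p/\lambda=o(\min\{M,1/\lambda\})$. For $b=-\frac12$, each negative atom has $c_z\le-\min\{\frac13,\frac1{4\lambda M}\}$. This follows from (19) if $g(z)\le-1$, and from (18) otherwise. Hence $m(-\frac12)<0$, and so $\tilde b_T<-\frac12$. By (19), a correctly classified positive atom then needs $c_z\ge\frac13$. This is possible for only $o(M)$ atoms, so the excess risk is at least $p/2$.

*Assume next that $N\ge N_0$ and $\lambda N_0<\varepsilon/L$.* Put $h_0:=\varepsilon^{\kappa-1}/2$, so that $2\lambda nh_0\le1/L$. At $\lfloor N_0/8\rfloor$ sites of $B_+$ place atoms of mass $1/(nh_0^2)$ with $2\eta-1=h_0$. Their total mass is at most $\varepsilon^{2-\kappa}$. The remaining mass goes to a positive atom at the origin. Then (1) holds, and (2) is trivial.

For each atom $z$ in $B_+$, the event $\Delta_z\le-1/h_0$ has probability bounded away from $0$. This follows from the central limit theorem if $q<\infty$, and from the Poisson limit theorem if $q=\infty$.

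On this event $\tilde b_T\le2$. Otherwise (17) and (19) would exclude positive coefficients, and $m(\tilde b_T)=0$ would force all coefficients to vanish. Then $g(z)>1$ and $n_z^->0$ would contradict (17). If now $g(z)\ge0$, then (18) gives $c_z\le-L$, which contradicts (19). So $z$ is misclassified. The expected excess risk is therefore at least of order $N_0/(nh_0)$, that is, of order $\varepsilon$.

### 6.3 Pure noise moves the offset

In the remaining case $N<N_0$ and $\lambda N<\varepsilon/L$. Hence
$$\varepsilon^{-1/\alpha}\lesssim V\lesssim n\varepsilon^\kappa,\qquad\lambda\lesssim\varepsilon/V.\tag{20}$$
Define
$$M:=\lceil n\varepsilon^2\rceil,\qquad u:=(Mn)^{-1/2},\qquad\delta:=\sqrt{L\lambda/u},\qquad b_0:=\frac1{L\delta},\qquad w:=uL^{-5}.$$
Since $\theta>\frac\alpha{2\alpha+1}$, the ratio $M/N$ is at most a negative power of $n$. The same holds for $\delta$, because $Mu\ge\varepsilon$ gives $\lambda/u\le M/N$. In particular $b_0\to\infty$.

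**The distribution.** Each cluster consists of three atoms
$$z_0=z,\qquad z_1=z+se/\sigma,\qquad z_2=z+e/\sigma,$$
where $z$ is a site. There are two kinds.

- In $B_+$ we place $M$ *signal clusters* with $s=-L^2\delta$. The atom $z_0$ has mass $10w$ and $\eta=\frac34$. The atoms $z_1,z_2$ are positive and have mass $w$ each.

- In $B_-$ we place $M$ *noise clusters* with $s=\delta$ and $\eta(z_0)=\eta(z_1)=\frac12$. If $\theta<\frac12$, then $z_2$ is negative and has mass $w':=L\lambda/\delta+L^2/n$. If $\theta>\frac12$, then $M=1$ and we set $\eta(z_2)=\frac12$.

The atoms with $\eta=\frac12$ share the remaining mass equally.

Condition (1) holds because $|2\eta-1|\in\{0,\frac12,1\}$. On the signal clusters $\tau_x$ is bounded below, and their total mass tends to $0$. For (12) it thus suffices to show $Mw'V^\alpha\to0$ if $\theta<\frac12$. In that case (20) gives
$$(Mw'V^\alpha)^2\lesssim\big(\lambda M^2u+(M/n)^2\big)V^{2\alpha}\lesssim n\varepsilon^4V^{2\alpha-1}\lesssim\begin{cases}n\varepsilon^{2+1/\alpha}&\text{if }\alpha\le\frac12,\\ n^{2\alpha}\varepsilon^{4+\kappa(2\alpha-1)}&\text{if }\alpha>\frac12.\end{cases}$$
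The right side is a negative power of $n$, since $\tilde\gamma<\theta<\frac12$. Thus $P\in\mathcal P$, and each atom with $\eta=\frac12$ has mass of order $1/M$.

**The event.** Call a noise cluster *active* if $\Delta_{z_0}\le-nu$ and $\Delta_{z_1}\ge nu$. If $\theta>\frac12$ we also require $\Delta_{z_2}\le-nu$. Since $nu=\sqrt{n/M}\to\infty$, the multivariate central limit theorem shows that each noise cluster is active with probability at least some constant $2c>0$. Hence with probability at least $c$ there are at least $cM$ active clusters.

With probability tending to $1$, all counts $n_z^\pm$ with nonzero mean are within ten percent of that mean. We work on the intersection of these two events.

**Coordinates on a cluster.** Let $\varphi:=\sum_{j=0}^2c_{z_j}k(z_j,\cdot)$ and
$$a=(a_0,a_1,a_2):=(c_{z_0}+c_{z_1},\ sc_{z_1},\ c_{z_2}),$$
$$v=(v_0,v_1,v_2):=\Big(\varphi(z_0),\ \frac{\varphi(z_1)-\varphi(z_0)}s,\ \varphi(z_2)\Big).$$
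The cluster contributes $a_0+a_2$ to $m(b)$. We have $v=G_sa$, where $G_s$ is the Gram matrix of $k(z_0,\cdot)$, $(k(z_1,\cdot)-k(z_0,\cdot))/s$ and $k(z_2,\cdot)$. With $\rho:=\exp(-1)$,
$$G_s\ \to\ \begin{pmatrix}1&0&\rho\\0&2&2\rho\\\rho&2\rho&1\end{pmatrix}\qquad(s\to0).\tag{21}$$
The four corner entries do not depend on $s$. The limit is positive definite because $3\rho^2<1$.

**Noise clusters at $b=-b_0$.** By (17), $c_zg(z)\le|c_z|$ at every atom. With (19) this gives
$$a^{\mathsf T}G_sa=\sum_jc_{z_j}\varphi(z_j)\le2\sum_j|c_{z_j}|+b_0|a_0+a_2|=O(|a|/\delta).$$
Hence $|a|=O(1/\delta)$. It follows that
$$\lambda n|c_{z_j}|=O(\lambda n\delta^{-2})=o(nu)\quad(j=0,1,2),\qquad\lambda n|c_{z_2}|=o(nw').$$
Now (17) shows $|g(z_0)|\le1$ and $|g(z_1)|\le1$, so that $v_0=o(1/\delta)$. From (21) we obtain
$$a_0+a_2=(1-\rho)a_2+o(1/\delta),\qquad(1-3\rho^2)a_2=v_2-\rho v_1+o(1/\delta).$$

In an active cluster, (18) forces $g(z_0)=-1$, $g(z_1)=1$ and $g(z_2)\le-1$. Then $v_1=(2+o(1))/\delta$ and $v_2\le b_0$. Consequently $a_0+a_2\le-c'/\delta$ for a constant $c'>0$.

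Inactive clusters occur on our event only if $\theta<\frac12$. Then $z_2$ is a negative atom, so $a_2\le0$ and $a_0+a_2\le o(1/\delta)$.

**Signal clusters at any $b\le-b_0$.** By (17), $|a_1|\le L^2\delta w/\lambda=b_0/L$. Hence
$$v_0=a_0+\rho a_2+o(b_0),\qquad v_2=\rho a_0+a_2+o(b_0).\tag{22}$$
Since $n_{z_1}^+\le n_{z_0}^-$, (17) and (19) show for $j\in\{0,2\}$
$$a_j>0\quad\Rightarrow\quad g(z_j)\le1\quad\Rightarrow\quad v_j\le|b|+2.\tag{23}$$
This has two consequences.

First, $a_0+a_2\le2|b|$. If both terms are positive, this follows by adding the equations in (22). If only $a_j$ is positive, then $a_0+a_2\le v_j+o(b_0)$. If neither is positive, there is nothing to prove.

Second, $g$ is negative at one of the three atoms. Suppose that $g(z_0)\ge0$ and $g(z_2)\ge0$. Then $v_0,v_2\ge|b|-1$, so by (22) one of $a_0,a_2$ is positive. If $a_2>0$, then (22) and (23) give
$$(1-\rho^2)a_0=v_0-\rho v_2+o(b_0)>0.$$
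In the same way $a_0>0$ implies $a_2>0$. Thus both are positive, and (23) gives $v_0,v_2=|b|+O(1)$. By (22), both $a_0$ and $a_2$ equal $(1+o(1))|b|/(1+\rho)$. Now (21) yields
$$v_1=\Big(\frac{2\rho}{1+\rho}+o(1)\Big)|b|\ge\frac{b_0}2,$$
and therefore
$$g(z_1)=g(z_0)-L^2\delta v_1+o(1)\le1-L/2+o(1)<0.$$

**Conclusion.** Summing over all clusters gives
$$m(-b_0)\le M\big(-cc'/\delta+o(1/\delta)+2b_0\big)<0.$$
Hence $\tilde b_T<-b_0$, and the SVM misclassifies an atom in every signal cluster. Each of these atoms has $\nu$-measure at least $w$. With probability bounded away from $0$, the excess risk is therefore at least $Mw\ge\varepsilon L^{-5}$. This completes the proof of Theorem 2.3. ■

## 7 Choosing the width: proof of Theorem 2.4

Let $f_j$ be the L1-SVM without offset for $\lambda=1/n$ and $\sigma=2^j$, where $1\le2^{jd}\le n$. For $j'$ in the same range, let $\mathcal A_{j,j'}$ be the partition of $X$ generated by $\operatorname{sign}f_j$ and the dyadic cubes of side $2^{-j'}$.

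For $D\in\mathcal A_{j,j'}$ let $n_D$ be the number of validation samples in $D$. Let $d_D$ be the number of these that $f_j$ misclassifies minus the number that it classifies correctly. Put $t_D:=L(\sqrt{n_D}+L)$. The rule selects an index $\hat\jmath$ minimizing
$$S_j:=\max_{j'}\frac1n\sum_{D\in\mathcal A_{j,j'}}\max\{0,d_D-t_D\}.$$
As in Lepski's method [8], only discrepancies above the noise level are counted.

**Proof of Theorem 2.4:** Condition on $T$. By Bernstein's inequality, with high probability all these sets $D$ satisfy
$$|d_D-\mathbb Ed_D|\le t_D\lesssim\sqrt{nP_X(D)}+1.$$
Let $W_j:=\{x\notin X_0:\operatorname{sign}f_j(x)\ne f^*(x)\}$. Then $\mathbb Ed_D=n\nu(D\cap W_j)-n\nu(D\setminus W_j)$, and so
$$S_j\le\nu(W_j)=\mathcal E_P(f_j).$$

For a converse, put $\varepsilon:=n^{-\gamma}$, and let $j^*$ be the largest index with $V:=2^{j^*d}\le n\varepsilon^\kappa$. This choice satisfies (9). If a dyadic cube of side $2^{-j^*}$ contains a point with $\tau_x>\sqrt d\,2^{-j^*}$, its intersection with $X$ lies in $X_1$ or in $X_{-1}$. By (2), the other cubes have total $\nu$-measure $O(\varepsilon)$.

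Within the cubes of the first kind, $W_j$ is a union of $O(V)$ sets $D\in\mathcal A_{j,j^*}$, and each of them satisfies $\mathbb Ed_D=n\nu(D)$. The Cauchy–Schwarz inequality and (11) give
$$\mathcal E_P(f_j)\le S_j+\tilde O\Big(\sqrt{VP_X(W_j)/n}+\varepsilon\Big)\le S_j+\tfrac12\mathcal E_P(f_j)+\tilde O(\varepsilon).$$
Consequently
$$\mathcal E_P(f_{\hat\jmath})\le2S_{\hat\jmath}+\tilde O(\varepsilon)\le2S_{j^*}+\tilde O(\varepsilon)\le2\mathcal E_P(f_{j^*})+\tilde O(\varepsilon).$$
By Proposition 4.3 the right side is $\tilde O(\varepsilon)$ with high probability. ■
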